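# Redundant Klee-Minty Constructions with the Optimal Growth Rate for Every Fixed Squashing Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Redundant inequalities can keep the central path of the Klee-Minty $n$-cube in the $\delta$-neighborhood of the simplex path. Nematollahi and Terlaky achieved this for $\delta=\frac1{4(n+1)}$ with $O(n4^n)$ inequalities, using a squashing factor $\tau$ that tends to $\frac12$. For fixed $\tau$ their construction has size of order $n(2/\tau)^n$. We prove that $4^{n+O(n/\log n)}$ inequalities suffice for every fixed $\tau\in(0,\frac12)$, the same $\delta$, and all large $n$. We also prove that, for this $\delta$, at least $(n+1)4^n/3$ inequalities are necessary whenever $n\ge2$ and $\tau+\delta<\frac12$, wherever they are placed. Thus the optimal growth rate is $4$ for every fixed $\tau$, and the earlier construction is optimal up to a constant factor for its own parameters.

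**Key words:** Linear optimization, Klee-Minty cube, central path, redundant inequalities, interior point methods.

## 1 Introduction

In 1972 Klee and Minty [8] showed that the *simplex method* can pass through all $2^n$ vertices of a squashed $n$-cube. *Interior point methods*, whose modern theory began with Karmarkar [7], stay away from the boundary. Their path-following variants reduce the duality gap by a factor $\epsilon$ in $O(\sqrt N\ln\frac1\epsilon)$ iterations, where $N$ is the number of inequalities [12]. The *central path* that they follow depends on these inequalities, and not only on the feasible region.

Deza, Nematollahi, Peyghami and Terlaky [4] used this dependence to bend the central path along the simplex path, with $N=O(n^22^{6n})$. The count was lowered to $O(n2^{3n})$ in [6], to $O(n^32^{2n})$ in [5], and to $O(n2^{2n})$ by Nematollahi and Terlaky [10]. Later variants have all redundant hyperplanes touching the cube [11], or nearly attain the iteration bound of a predictor-corrector method [9]. Exponential iteration lower bounds with $O(n)$ inequalities are now known [1, 2], but for other polytopes, whose data have exponential bit-length.

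The bound of [10] relies on the squashing factor $\tau=\frac n{2(n+1)}$, which approaches the value $\frac12$ where the cube degenerates. For fixed $\tau$ and neighborhood size $\delta$, the repetition numbers of [10] have order $(2/\tau)^n/\delta$. This is $6^n/\delta$ for $\tau=\frac13$ and $20^n/\delta$ for $\tau=\frac1{10}$. We know of no better published bound.

In this paper we remove $\tau$ from the base of the exponential. For every fixed $\tau\in(0,\frac12)$, for $\delta=\frac1{4(n+1)}$ and for large $n$, the least number $N$ of inequalities that yields the geometric conclusions of [10] satisfies
$$\tfrac13(n+1)4^n\le N\le 4^{n+O(n/\log n)}.$$

We apply the mechanism of [10] to only $O(n/\log n)$ coordinates. Their slacks are used to make the dual variables iterate a sawtooth map, which steers the other coordinates. Creating many oscillations by composition is a known idea, found in deformed products [3] and in depth separations for neural networks [13]. Widely separated scales are also essential in [1]. The new step is to reuse each slack at many scales, so that $o(n)$ slacks control $2^{n-o(n)}$ oscillations.

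Section 2 gives the notations, the construction and the results. Section 3 contains the proofs.

## 2 Notations and the Main Results

Let $0<\tau<\frac12$, $x_0=0$, $s_k=x_k-\tau x_{k-1}$ and $\bar s_k=1-x_k-\tau x_{k-1}$. We minimize $x_n$ over the cube
$$\mathcal C=\{x:\ s_k\ge0,\ \bar s_k\ge0,\ k=1,\dots,n\}.$$
On $\mathcal C$ we have $s_k+\bar s_k\ge1-2\tau$.

A vertex is coded by a binary word, written highest bit first, whose bit $k$ is $1$ if $\bar s_k=0$. Sorted by increasing $x_n$, the vertices form the reflected Gray code. The *simplex path* runs through them from $10\dots0$ to the origin. It consists of all edges in direction $1$, and of the edges in directions $k>1$ whose bits below $k$ read $10\dots0$.

A *description* of $\mathcal C$ consists of the $2n$ facet inequalities and finitely many further valid inequalities $g\ge0$, with $g\not\equiv0$. Each inequality is repeated $w_g$ times, and $N=\sum w_g$. The central path $\mathcal P$ consists of the minimizers $x(t)$ of $tx_n-\sum w_g\ln g(x)$ for $t\ge0$, and $x(0)$ is the analytic center. The *multipliers* $\lambda_g=w_g/g(x(t))$ satisfy
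$$\sum_g\lambda_g\nabla g=t\,\nabla x_n.\tag{1}$$

Call coordinate $k$ *central* if $s_k\ge\delta$ and $\bar s_k\ge\delta$. As in [10], let
$$\hat C^k_\delta=\{x\in\mathcal C:\ \bar s_k<\delta,\ s_{k-1}<\delta,\dots,s_1<\delta\}.$$
The $\delta$-neighborhood $P_\delta$ of the simplex path is the set of $x\in\mathcal C$ that lie in $\hat C_\delta^{k-1}$ for every central $k\ge2$. Let $N(n,\tau,\delta)$ be the least $N$ for which some description has $x(0)\in\hat C^n_\delta$ and $\mathcal P\subset P_\delta$.

We now build a description $\mathcal C^n_\tau$. Here $\tau$ is fixed, $\delta=\frac1{4(n+1)}$, and $n$ is large. Implied constants depend only on $\tau$.

**Parameters.** Let $J$ be the least integer with $\tau^J\le\delta/4$, and set
$$r=\lceil\tfrac14\log_2n\rceil,\quad K=2^r+4,\quad L=\Big\lfloor\frac{n-J-1}{r+8}\Big\rfloor,\quad p=rL,\quad q=p+J+1,\quad m=n-q,$$
$$Q=\lceil L/K\rceil,\quad D=10K+8,\quad \Gamma=n^5,\quad \Lambda=2^{\lceil n^{2/3}\rceil},\quad \Theta=(8/\tau)^m,\quad w_\ell=\Lambda^4(500K^2)^{L+1-\ell}.$$
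Then $8L\le m=O(n/\log n)$, and both $2^m$ and $2^Q$ exceed every fixed power of $\Lambda$.

The notation $O^*(\cdot)$ hides a factor $2^{O(\sqrt n\log n)}$. We write $a\approx b$ if $|a-b|=O^*(1/\Lambda)$, and $a\lesssim b$ if $a\le b+O^*(1/\Lambda)$. The bracket $[\,\cdot\,]$ equals $1$ for a true statement and $0$ otherwise.

**Global inequalities.** For $j=q,\dots,n$ add the *offset* $8^m+x_j\ge0$, repeated $\lceil8^mh_j\rceil$ times. Here
$$h_j=(2/\tau)^{j-q}F,\qquad F=64^m\Theta W,$$
and $W$ counts all inequalities other than offsets, with repetitions. Their repetition numbers will not depend on $F$. Add also
$$\Lambda+n^3x_{q-1}-\Gamma\sum_{k\le p}x_k\ge0\qquad(\Lambda\text{ times}),\tag{2}$$
$$8^mx_q+q-\sum_{k<q}x_k\ge0,\qquad 8^m(1-x_q)+q-\sum_{k<q}x_k\ge0\qquad(4^m\text{ times each}).\tag{3}$$

**Local inequalities.** A *pattern* is a choice of $\sigma_j\in\{s_j,\bar s_j\}$ for all $j>q$. The rest of the construction is carried out once for each of the $2^m$ patterns.

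Put $\theta_q=0$ and $\theta_j=\pm(1+\theta_{j-1})/2$, with the plus sign if $\sigma_j=s_j$. Then $2^{q-j}\le|\theta_j|\le1-2^{q-j}$ for $j>q$. The $m$ functions $z_j=h_j|\theta_j|\sigma_j$ are called *registers*. A *local inequality* with *main part* $M$, *key* $Y$ and repetition number $w$ is
$$M+w\Big(\Theta\sum_{j>q}\sigma_j+Y\Big)\ge0 .$$
Both $M$ and $Y$ will be nonnegative on $\mathcal C$. The multiplier is at most $1/Y$, so a large key switches the inequality off.

**Generators.** Let $f\ge1$ be a continuous piecewise affine function of $\omega=1/(1+x_q)\in[\frac12,1]$, with $O(2^J)$ pieces and with values and slopes $O^*(1)$. By separating its convex and concave kinks and adding a common affine function, write
$$f=E_1-E_0,\qquad E_b=\min_{i\in I_b}(e_i-e_i'\omega),\qquad E_0\ge1,\qquad 0\le e_i'\le e_i=O^*(1).$$
Here $I_0$ and $I_1$ are disjoint sets of size $O(2^J)$.

Give each index $i$ a register $z$ of its own, and put $\zeta_i=z/e_i$ and $Z_b=\sum_{i\in I_b}\zeta_i$. The *generator* of $f$, with *load* $X\ge0$ and weight $w\ge\Lambda$, consists of three local inequalities with zero key. Their main parts are
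$$\Lambda^2w(1+x_q)+\sum_ie_i'\zeta_i,\qquad Z_0+Z_1,\qquad Z_1+X,$$
and they are repeated $\Lambda^2w$, $\Lambda w$ and $w$ times. The third is the *output*. Its multiplier will approximate $f$.

**The schedule.** Put $\xi=\min(x_q,1-x_q)$ and $\kappa=\xi/\tau$. Given $x_q$, the first $q-1$ coordinates range over the Klee-Minty $(q-1)$-cube cut by $x_{q-1}\le\kappa$.

Fixing bits $p+1,\dots,q-1$ of that cube gives faces $\Phi_0,\dots,\Phi_{2^J-1}$, listed by increasing *height* $x_{q-1}$. The heights on $\Phi_i$ form an interval $[a_i,\bar a_i]$ of length $\tau^J$. An edge of the simplex path joins the top of $\Phi_i$ to the bottom of $\Phi_{i+1}$. Its lowest $p$ bits read $10\dots0$ for even $i$ and $0\dots0$ for odd $i$. With $\Delta=(1-2\tau)\tau^J/2$, its rise is
$$a_{i+1}-\bar a_i\ge(1-2\tau)\tau^{J-1}>2\Delta.$$

Define continuous functions $U\in[0,K]$ and $b_j,\bar b_j\in[0,1]$ of $x_q$ by the following rules, where $V=\sum_{p<j<q}(b_js_j+\bar b_j\bar s_j)$.

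- For $\kappa\in[\bar a_i,\bar a_i+\Delta]$, $V$ is the sum of the $J$ slacks that define $\Phi_i$. Meanwhile $U$ moves from $0$ to $K$ if $i$ is even, and from $K$ to $0$ if $i$ is odd.
- For $i<2^J-1$, one defining slack is exchanged between $\Phi_i$ and $\Phi_{i+1}$. The old coefficient falls to $0$ on $[\bar a_i+\Delta,\bar a_i+2\Delta]$. The new one rises to $1$ on $[a_{i+1},\bar a_{i+1}]$.

Each change is affine in $\omega$, and nothing changes elsewhere. For $p<j<q$ add generators of $1+\Gamma b_j$ and $1+\Gamma\bar b_j$, with loads $2-s_j$ and $2-\bar s_j$ and weight $\Lambda$.

**Levels.** Each level $\ell=1,\dots,L$ has *rows* $i=0,\dots,K$. Let $d_0(u)$ and $d_1(u)$ be the distances from $u$ to the even and to the odd integers in $[0,K]$. Put
$$T(u)=\tfrac K2\big(1+d_0(u)^2-d_1(u)^2\big),\qquad \rho_i^*(u)=(u-i)^2-d_{i\bmod2}(u)^2,$$
$$c_i=5K^2+(2K-i)^2+3[i\text{ odd}]\le10K^2 .$$
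On $[0,K]$ we have $T=Kd_0$, a sawtooth that maps each interval $[j,j+1]$ onto $[0,K]$.

A *history* $H$ for level $\ell\le L+1$ assigns a number $H_j\in\{0,\dots,K-1\}$ to every level $j$ in
$$\mathcal L_\ell=\{\ell-aQ+b\ge1:\ a\ge1,\ -1\le b\le D\}.$$
Since $|\mathcal L_\ell|=O(K^2)$, there are $O^*(1)$ histories. Given the history, row $i$ of level $\ell$ receives a register $z_{\ell,i}$ and a number $\hat\pi_{\ell,i}$ by recursion on $\ell$.

- The row *inherits* if $\ell>Q$ and $i\notin\{1,K-1\}\cup[H_{\ell-Q}-1,H_{\ell-Q}+2]$. In that case
$$z_{\ell,i}=z_{\ell-Q,i},\qquad \hat\pi_{\ell,i}=\hat\pi_{\ell-Q,i}\,\rho_i^*(\hat u)/c_i.$$
Here $\hat u$ is the least point with $T^b(\hat u)\in[H_{\ell-Q+b},H_{\ell-Q+b}+1]$ for $b=0,\dots,D$. Note that $3\le\rho_i^*(\hat u)\le c_i$.
- Otherwise $\hat\pi_{\ell,i}=1$, and the row takes a register reserved for level $\ell$. Each level $\ell\le Q$ reserves one per row. Each later level reserves six: one for row $1$, one for row $K-1$, and one per residue of $i$ modulo $4$ for its other non-inheriting rows.

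A history for level $\ell$ determines these data at levels $\ell-1$ and $\ell$. It also determines the registers at all levels in $\mathcal L_\ell$. A register is inherited fewer than $K$ times, so $1/O^*(1)\le\hat\pi_{\ell,i}\le1$.

Put $\zeta_{\ell,i}=\hat\pi_{\ell,i}z_{\ell,i}/c_i$. Let $Z^0_\ell$ and $Z^1_\ell$ be the sums of the $\zeta_{\ell,i}$ over even and over odd $i$. Put also
$$X_\ell=\sum_i2(2K-i)\zeta_{\ell,i},\qquad X_{L+1}=0,\qquad Y_H=\Lambda^2\sum_{j\in\mathcal L_\ell}\ \sum_{i\ne H_j,H_j+1}\frac{z_{j,i}}{w_j}.$$
For each history $H$ of level $\ell$, add a copy of the following local inequalities, with key $Y_H$:

- $A_\ell$, for $2\le\ell\le L+1$, with main part $\frac2KZ^1_{\ell-1}+X_\ell$, repeated $10w_\ell$ times;
- $B_\ell$, for $1\le\ell\le L$, with main part $Z^0_\ell+Z^1_\ell$, repeated $w_\ell$ times.

Let $A_1$ be the output of one more generator, that of $2K-U$ with load $X_1$ and weight $10w_1$.

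**Drivers.** Split coordinates $1,\dots,p$ into $L$ groups of $r$ consecutive coordinates, with group $1$ the highest. Let $\gamma(2),\dots,\gamma(K-3)$ be the reflected Gray code on $r$ bits. Extend it by $\gamma(j)=0\dots0$ for $j<2$ and $\gamma(j)=10\dots0$ for $j>K-3$.

For a coordinate $k$ of group $\ell$, let $\mathcal Z_k$ be the set of rows $i$ for which the bit belonging to $k$ is $0$ in both $\gamma(i-1)$ and $\gamma(i)$. For each history $H$ of level $\ell$, add a *driver* of $k$. It is repeated $\Lambda$ times, and has main part $\frac\Lambda{2\Gamma}+x_k$ and key
$$Y_H+\Lambda^2\sum_{i\in\mathcal Z_k}\frac{z_{\ell,i}}{w_\ell}+\Lambda^2\sum_{j<\ell}\frac{z_{j,1}+z_{j,K-1}}{w_j}.$$

This completes $\mathcal C^n_\tau$. All its inequalities are valid on $\mathcal C$. The levels use at most $Q(K+1)+6L=7L+o(L)$ registers. The generators use $O(J2^J)=o(L)$, because $2^J=O(n^{1/\log_2(1/\tau)})$ and $\tau<\frac12$. So the $m\ge8L$ registers suffice.

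**Proposition 2.1.** *For fixed $\tau\in(0,\frac12)$, $\delta=\frac1{4(n+1)}$ and large $n$, the analytic center of $\mathcal C_\tau^n$ lies in $\hat C^n_\delta$.*

**Proposition 2.2.** *Under the same assumptions, the central path of $\mathcal C_\tau^n$ satisfies $\mathcal P\subset P_\delta$.*

Both are proved in Section 3.2.

**Proposition 2.3.** *For fixed $\tau\in(0,\frac12)$, the description $\mathcal C_\tau^n$ has $N\le4^{n+O(n/\log n)}$ inequalities.*

*Proof.* Since $K\le2^{r+1}$, we have $w_1\le\Lambda^42000^L4^p$. Hence
$$W=O^*(2^m\Lambda^2w_1)+2\cdot4^m\le2^{O(m)}4^n.$$
The offsets add at most $2^{O(m)}W$ inequalities, and $m=O(n/\log n)$. □

The next bound holds for every description. Its proof is in Section 3.3.

**Proposition 2.4.** *If $n\ge2$, $\tau,\delta>0$ and $\tau+\delta<\frac12$, then*
$$N(n,\tau,\delta)\ge\frac{(1-2\delta)^2}{8\delta}\,4^n.$$
*For $\delta=\frac1{4(n+1)}$ this is at least $(n+1)4^n/3$.*

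The sets $P_\delta$ and $\hat C_\delta^n$ grow with $\delta$. The four propositions therefore give the following.

**Corollary 2.5.** *For fixed $\tau\in(0,\frac12)$ and $\frac1{4(n+1)}\le\delta_n<\frac12-\tau$, we have $N(n,\tau,\delta_n)^{1/n}\to4$.*

Methods that move along segments near the central path obey the next bound, proved in Section 3.4.

**Corollary 2.6.** *Under the assumptions of Proposition 2.1, let a polygonal line in $\mathcal C$ join the analytic center of $\mathcal C_\tau^n$ to a point with $x_n<\delta\tau^{n-1}$. Suppose that at each of its points the $2n$ facet slacks are at most twice those of some point of $\mathcal P$. Then it has at least $2^{n-1}=N^{1/2-o(1)}$ segments.*

**Remark 2.7.** For $\tau=\frac n{2(n+1)}$ and $\delta=\frac1{4(n+1)}$, it is shown in [10] that $N(n,\tau,\delta)=O(n4^n)$. By Proposition 2.4 this order cannot be reduced. Our exponential saving concerns fixed $\tau$. There a factor $2^{O(n/\log n)}$ still separates the two bounds, and our hyperplanes are not all parallel to the coordinate planes.

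## 3 Proofs of Propositions 2.1, 2.2, 2.4 and Corollary 2.6

### 3.1 Preliminary Lemmas and the Main Theorem

Fix a point $x=x(t)$ of the central path of $\mathcal C^n_\tau$, together with its multipliers. All estimates are uniform in $t$.

Let $\Psi(y)=-\sum\lambda_gg(y)$, where the sum runs over the redundant inequalities. Suppose $y\in\mathcal C$ agrees with $x$ in coordinates $q,\dots,n$. Multiplying (1) by $y-x$ gives
$$\Psi(x)-\Psi(y)=\sum_{\text{facets }g}\Big(1-\frac{g(y)}{g(x)}\Big)\le2n.\tag{4}$$
One such $y$ is the point $x^\circ$ obtained from $x$ by setting $x_1,\dots,x_{q-1}$ to zero.

The first lemma controls the upper coordinates. Its first part is the mechanism of [10]. Its last part says that the multipliers share a unit budget on each register.

**Lemma 3.1.**

1. *If $t=0$, then $x\in\hat C_\delta^n$. If $k>q$ is central, then $x\in\hat C_\delta^{k-1}$.*
2. *If $\xi\le8^{-m}$, then $\sum_{k<q}x_k<\delta$.*
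3. *If $\xi>8^{-m}$, then one pattern, called current, has $\Theta\sum\sigma_j\approx0$. Its local multipliers are $O^*(1)$, and those of all other patterns sum to $O^*(1/\Lambda)$. Each of its registers $z$ satisfies*
$$\frac1z+\sum_g\lambda_gM_g[z]\approx1,\tag{5}$$
*where $g$ runs over its local inequalities and $M_g[z]$ is the coefficient of $z$ in the main part.*

*Proof.* We begin with part 2. If $\xi\le8^{-m}$, one multiplier in (3) is at least $4^m/(q+1)$. The local inequalities that involve $x_1,\dots,x_{q-1}$ have $w=\Lambda$ and $M\ge1$, so their multipliers are at most $\Lambda$. Together with (2), they change $\Psi$ by $O^*(2^m\Lambda)$ between $x$ and $x^\circ$. Now (4) gives $\sum_{k<q}x_k=O^*(2^{-m}\Lambda)<\delta$.

Every $g$ other than an offset is a nonnegative combination of $x_q$, $1-x_q$ and the $s_j,\bar s_j$ with $j>q$, plus an affine function of $x_1,\dots,x_{q-1}$ that is nonnegative at $0$. Let $\nu_q,\bar\nu_q,\nu_j,\bar\nu_j$ be the resulting coefficients in $\sum\lambda_gg$, summed over these $g$. Multiplying (1) by $x^\circ-x$ gives $\sum\lambda_gg(x^\circ)=W$. Hence
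$$\nu_qx_q+\bar\nu_q(1-x_q)+\sum_{j>q}(\nu_js_j+\bar\nu_j\bar s_j)\le W.\tag{6}$$
In particular $\min(\nu_j,\bar\nu_j)=O(W)$.

The multiplier of offset $j$ is $h_j(1+O(8^{-m}))$, and $\tau h_{j+1}=2h_j$. With $f_j=(\nu_j-\bar\nu_j)/h_j$, equation (1) therefore gives
$$f_n=t/h_n-1+O(8^{-m}),\qquad f_j=2|f_{j+1}|-1+O(8^{-m})\quad(q\le j<n).\tag{7}$$

If $k>q$ is central, then $f_k=O(8^{-m})$ by (6). An error at most doubles at each step of (7). So $f_{k-1}\le-\frac12$, and $f_j\ge\frac12$ for $q\le j<k-1$. By (6), the corresponding slacks and $\xi$ are at most $2W/F\le8^{-m}$. Part 2 then gives $x\in\hat C^{k-1}_\delta$. For $t=0$ the same argument starts from $f_n=-1+O(8^{-m})$.

Now let $\xi>8^{-m}$. Then $f_q=O(8^{-m})$ by (6). Choose $\sigma_j=s_j$ if $f_j\ge0$, and $\sigma_j=\bar s_j$ otherwise. Solving (7) for $|f_{j+1}|$ halves the errors, so $f_j=\theta_j+O(8^{-m})$. The coefficient of $\sigma_j$ in $\sum\lambda_gg$ is thus
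$$h_j|\theta_j|\big(1+O(4^{-m})\big),\qquad\text{where } F\le h_j|\theta_j|\le(2/\tau)^mF.$$
By (6) we get $\sigma_j\le2W/F$, and so $\Theta\sum\sigma_j\approx0$.

Every other pattern has a slack at least $(1-2\tau)/2$, so its local multipliers are $O(1/\Theta)$. There are $O^*(2^m)$ such inequalities, and their slack coefficients are $O^*((2/\tau)^mF)$. Their multipliers therefore sum to $O^*(2^{-m})$, and they contribute $O^*(2^{-m})$ to the coefficient of $z_j$.

A main part of the current pattern either has a register coefficient at least $1/O^*(1)$, or is at least $w/(2\Gamma)$. In both cases its multiplier is $O^*(1)$. Each key term $\Lambda^2z/w_j$ occurs in an inequality with $w\le w_j/\Lambda^3$, and always $w\Theta/F\le64^{-m}$. So the keys and the terms $w\Theta\sigma_j$ contribute $O^*(1/\Lambda)$ to the coefficient of a register. The facet contributes $1/z$, and (5) follows. □

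In the next three lemmas we assume $\xi>8^{-m}$ and work in the current pattern. By Lemma 3.1, a local inequality with key $\approx0$ satisfies
$$\lambda_gM_g(x)=(1-o(1))w_g.\tag{8}$$

**Lemma 3.2.** *The output multiplier $\alpha$ of a generator satisfies $\alpha\lesssim f$. If $\alpha X\le0.95w$, then $\alpha\approx f$.*

*Proof.* Let $\omega'$ and $\beta$ be the first two multipliers. Clearly $\omega'\le\omega$. By (5),
$$e_i-e_i'\omega'-\beta-[i\in I_1]\alpha\approx1/\zeta_i.\tag{9}$$
By (8), some $\zeta_i$ is at least $\Lambda w/O^*(1)$. For this $i$ we have $1/\zeta_i\approx0$ and $[i\in I_1]\alpha\le w/\zeta_i\approx0$. Thus $\beta\approx e_i-e_i'\omega'\ge E_0\ge1$.

It follows that $Z_0+Z_1\le2\Lambda w$, and so $\omega'\approx\omega$. Now (9) on $I_0$ gives $\beta\approx E_0$, and (9) on $I_1$ gives $\alpha\lesssim f$.

If $\alpha X\le0.95w$, then $Z_1\ge w/O^*(1)$ by (8). Some $i\in I_1$ then has $1/\zeta_i\approx0$, which gives $f\lesssim\alpha$. □

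We define the *true* copies by recursion on $\ell$. Let $\alpha_\ell$ and $\beta_\ell$ be the multipliers of the true copies of $A_\ell$ and $B_\ell$, and put $u_\ell=2K-\alpha_\ell$. The *state* $S_\ell$ is the element of $\{0,\dots,K-1\}$ nearest to $\lfloor u_\ell\rfloor$. The true history is $H_j=S_j$, and registers of rows now refer to it.

Level $\ell$ is *settled* if $u_\ell$ lies in $[0,K]$ at distance at least $\frac1{2K}$ from the integers. Its row $i$ is *small* if $z_{\ell,i}\le w_\ell/\Lambda^3$, and *large* if $z_{\ell,i}\ge w_\ell/\Lambda$. The *residual* of the row is
$$\begin{aligned}\rho_{\ell,i}&=c_i-2(2K-i)\alpha_\ell-\beta_\ell-[i\text{ odd}]\tfrac2K\alpha_{\ell+1}\\&=5K^2-\alpha_\ell^2-\beta_\ell+(u_\ell-i)^2+[i\text{ odd}]\big(\tfrac2Ku_{\ell+1}-1\big).\end{aligned}\tag{10}$$
Put $\epsilon_\ell=K^{10\ell/Q-D}$ and $\eta_\ell=11K^2\epsilon_\ell$. For $\ell\le L$ we have $K^{-D}\le\epsilon_\ell\le K^{-8}$.

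The next lemma shows that the levels iterate $T$, although they share registers.

**Lemma 3.3.** *We have $u_1\approx U$. Let $1\le\ell\le L$. Suppose that levels $1,\dots,\ell-2$ are settled, and that $u_{\ell-1}\in[0,K]$ if $\ell\ge2$. Then:*

1. *$|u_{\ell+1}-T(u_\ell)|\le K\eta_\ell<0.01$, and $|\rho_{\ell,i}-\rho_i^*(u_\ell)|\le\eta_\ell$ for all $i$.*
2. *Every row with $\rho_i^*(u_\ell)\ge2/K$ is small. Some even row and some odd row are large.*
3. *The true history of level $\ell$ has $Y_H\approx0$, and all others have $Y_H\ge\Lambda$.*

*Proof.* We use induction on $\ell$.

*Step 1: keys.* At a settled level $j\le\ell-2$, all rows other than $S_j$ and $S_j+1$ have $\rho_i^*(u_j)\ge2/K$. By part 2 they are small, and rows $S_j$ and $S_j+1$ are large. Histories of levels up to $\ell+2$ involve only such $j$. So the true ones have $Y_H\approx0$.

For a false history, take the least $j$ with $H_j\ne S_j$. This history assigns the true registers at level $j$, since they depend only on levels $j-Q,j-2Q,\dots$. Its key therefore contains a large row, and $Y_H\ge\Lambda$. This proves part 3 for all levels up to $\ell+2$.

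*Step 2: inherited budgets.* Let $k\le\min(\ell+1,L)$. Put $\pi_{k,i}=1$ if row $i$ of level $k$ does not inherit, and otherwise
$$\pi_{k,i}=\pi_{k-Q,i}-\hat\pi_{k-Q,i}\big(1-\rho_{k-Q,i}/c_i\big).$$
This is the part of the budget (5) of $z_{k,i}$ that the true copies leave after its earlier uses. We claim that
$$|\pi_{k,i}-\hat\pi_{k,i}|\le\epsilon_k\hat\pi_{k,i}.\tag{11}$$

We argue by induction on $k$, and only inheriting rows need attention. Put $\epsilon'=K^{-5}\epsilon_k$ and $\eta'=11K^2\epsilon'$. Since $D\le Q/2$, the levels $j=k-Q,\dots,k-Q+D$ have $K^{-D}\le\epsilon_j\le\epsilon'$.

For $0\le b\le D$, the points $u_{k-Q+b}$ and $T^b(\hat u)$ lie in a common unit interval on which $T$ has slope $\pm K$. Applying part 1 backwards from $b=D$ gives
$$|u_{k-Q}-\hat u|\le K^{-D}+2\eta'.$$
The slope of $\rho_i^*$ is at most $2K$ in absolute value, and $\rho_i^*(\hat u)\ge3$. Hence
$$\frac{|\pi_{k,i}-\hat\pi_{k,i}|}{\hat\pi_{k,i}}\le\frac{c_i\epsilon'+\eta'+2K(K^{-D}+2\eta')}3\le K^5\epsilon'=\epsilon_k,$$
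which proves (11).

By Step 1, false copies up to level $k+1$ have multipliers at most $1/\Lambda$. So (5) reads
$$\pi_{k,i}-\hat\pi_{k,i}+\hat\pi_{k,i}\rho_{k,i}/c_i\approx R,$$
where $R$ collects $1/z_{k,i}$ and the terms from uses of this register at levels $k+Q$ and later. Each such term is at most $w_g/z_{k,i}$, with $w_g\le10w_{k+Q}$. Thus
$$0\le R\le O^*(w_k\Lambda^{-4})/z_{k,i}.$$
Using (11), $c_i\le10K^2$ and $\epsilon_k\hat\pi_{k,i}\ge1/O^*(1)$, we conclude that
$$\rho_{k,i}\ge-\eta_k,\qquad\text{and row $i$ is small if }\rho_{k,i}>\eta_k.\tag{12}$$
The $O^*$ constants do not accumulate over the levels, because only the explicit bounds in parts 1 and 2 and in (11) are carried through the induction.

*Step 3: even rows.* Let $k$ be as in Step 2. By (12) for row $0$, we have $\beta_k\le10K^2$. So (8) gives $Z_k^0+Z_k^1\ge w_k/(11K^2)$.

Suppose $Z_k^1\ge Z_k^0$. Then
$$\alpha_{k+1}\le\frac{10w_{k+1}}{(2/K)Z^1_k}\le\frac K4 .$$
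Moreover $z_{k,i}\ge\zeta_{k,i}$, so some odd row $i$ is large. By (12) and (10),
$$-4\eta_k\le\rho_{k,i-1}+\rho_{k,i+1}-2\rho_{k,i}=-4+4\alpha_{k+1}/K\le-3,$$
a contradiction. Hence $Z^0_k>Z^1_k$. So some even row is large, and the least even residual lies in $[-\eta_k,\eta_k]$.

By (10), $\beta_k\ge5K^2-\alpha_k^2-\eta_k$. Also $X_k\le4Kw_k/\beta_k$. Consequently,
$$\alpha_k\le2.02K\quad\text{implies}\quad\beta_k\ge0.9K^2\ \text{ and }\ \alpha_kX_k\le9w_k.\tag{13}$$
For $k=1$, Lemma 3.2 first gives $\alpha_1\lesssim2K$. With (13) it then gives $u_1\approx U$.

*Step 4: odd rows.* The point $u_\ell$ is within $0.01$ of $[0,K]$, by part 1 at level $\ell-1$ or by $u_1\approx U$. Hence $T(u_\ell)\ge-0.01K$. Let $\mu_0$ and $\mu_1$ be the least even and odd residuals of level $\ell$. By (10),
$$\mu_1-\mu_0=\tfrac2K\big(u_{\ell+1}-T(u_\ell)\big),\qquad \rho_{\ell,i}=\rho^*_i(u_\ell)+\mu_{i\bmod2}.\tag{14}$$
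Since $\mu_1-\mu_0\ge-2\eta_\ell$, we get $\alpha_{\ell+1}\le2.02K$. Then $\alpha_{\ell+1}X_{\ell+1}\le9w_{\ell+1}$, by (13) or because $X_{L+1}=0$.

Now (8) for $A_{\ell+1}$ gives $Z^1_\ell\ge w_{\ell+1}/5$. So some odd row is large, and $|\mu_1|\le\eta_\ell$. Part 1 follows from (14), and part 2 then follows from (12). □

For $k\le p$, let $\psi_k$ be $\Gamma$ minus the sum of the multipliers of all drivers of $k$. Call $k$ *up* if $\psi_k\le1-\Gamma$, and *down* if $\psi_k\ge\Gamma-1$. We say that $k$ then *displays* the bit $1$ or $0$, respectively.

**Lemma 3.4.** *We have $|\psi_k|\le\Gamma+1$ for all $k\le p$. At most one $k\le p$ displays no bit, and the coordinates below it then display $10\dots0$. If $U=0$, the $p$ coordinates display $0\dots0$. If $U=K$, they display $10\dots0$.*

*Proof.* A driver has multiplier at most $2\Gamma$. The multiplier is $\approx2\Gamma$ if the key is $\approx0$, and at most $1/\Lambda$ if the key is at least $\Lambda$. In particular, if row $1$ or row $K-1$ of some level is large, all later groups are down, whatever happens at their own levels.

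Consider a level $\ell$ to which Lemma 3.3 applies, and suppose rows $1$ and $K-1$ are small at all earlier levels. Only the true drivers of group $\ell$ matter, so $|\psi_k|\le\Gamma+1$ in this group. A coordinate $k$ of the group is up if all rows in $\mathcal Z_k$ are small, and down if one of them is large. This has two consequences.

(a) If the level is settled, the group displays $\gamma(S_\ell)$. Indeed, rows $S_\ell$ and $S_\ell+1$ are large and the others are small, and no bit of $\gamma$ changes at two consecutive steps.

(b) Let $i$ be an integer nearest to $u_\ell$. Then row $i$ is large, and the rows outside $\{i-1,i,i+1\}$ are small. So the group displays every bit on which $\gamma(i-1)$ and $\gamma(i)$ agree.

If every level is settled with $2<u_\ell<K-2$, then (a) applies throughout. Otherwise let $\ell$ be the first level for which this fails. Then (a) applies before $\ell$, and (b) applies at $\ell$.

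*Case 1: $u_\ell\le2-\frac1{2K}$ or $u_\ell\ge K-2+\frac1{2K}$.* By (b), group $\ell$ displays $0\dots0$ or $10\dots0$, respectively. By Lemma 3.3, row $1$ or row $K-1$ is large, so all later groups are down. With $\ell=1$ this also proves the claims for $U=0$ and $U=K$.

*Case 2: $|u_\ell-i|<\frac1{2K}$ for an integer $2\le i\le K-2$.* If $\ell<L$, Lemma 3.3 applies at level $\ell+1$.

Let $i$ be even. Then $u_{\ell+1}<0.51$, so row $1$ of level $\ell+1$, if that level exists, is large. This row belongs to every $\mathcal Z_k$, so all groups after $\ell$ are down. The words $\gamma(i-1)$ and $\gamma(i)$ are either equal, or differ in one bit that is not the lowest and below which they read $10\dots0$.

Let $i$ be odd. Then $3\le i\le K-3$, so rows $1$ and $K-1$ of level $\ell$ are small. Also $u_{\ell+1}>K-0.51$. As in Case 1, the groups after $\ell$ together display $10\dots0$. The words $\gamma(i-1)$ and $\gamma(i)$ differ only in their lowest bit.

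For both parities, (b) gives the claim. □

**Theorem 3.5.** *Let $\tau\in(0,\frac12)$ be fixed, $\delta=\frac1{4(n+1)}$, and $n$ large. If coordinate $k\ge2$ is central at a point $x$ of the central path of $\mathcal C^n_\tau$, then $x\in\hat C_\delta^{k-1}$.*

*Proof.* Lemma 3.1 covers $k>q$. It also shows that no $k\le q$ is central if $\xi\le8^{-m}$. So assume $\xi>8^{-m}$.

The generators of $1+\Gamma b_j$ and $1+\Gamma\bar b_j$ have load at most $2$, so both parts of Lemma 3.2 apply to them. For the points $y$ allowed in (4), we obtain
$$\Psi(y)=\text{const}+\sum_{k\le p}\psi_ky_k+\Gamma V(y)-n^3y_{q-1}+\lambda\sum_{k<q}y_k+O(n).$$
Here $\lambda$ is the sum of the two multipliers in (3). If $\kappa\ge\tau^J$, then $\lambda\le2^{1-m}/\xi\le1$.

Define $\chi_p=\psi_p$ and $\chi_k=\psi_k+\tau|\chi_{k+1}|$ for $k<p$. For $k\le p$, let $\sigma_k=s_k$ if $\chi_k\ge0$, and $\sigma_k=\bar s_k$ otherwise. Eliminating $y_p,y_{p-1},\dots$ in turn gives
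$$\sum_{k\le p}\psi_ky_k=\text{const}+\sum_{k\le p}|\chi_k|\sigma_k(y).$$
We have $|\chi_k|\le(\Gamma+1)/(1-\tau)$ and $\tau/(1-\tau)<1$. So whenever $k$ displays a bit, $|\chi_k|=\Omega(\Gamma)$, and $\sigma_k$ is the slack that belongs to this bit.

Choose $y$ with $\sigma_1(y)=\dots=\sigma_p(y)=0$ as follows. The choices are possible by the schedule and Lemma 3.4.

- For $\kappa\le\bar a_0=\tau^J$, take $y=x^\circ$.
- For $\kappa\in[\bar a_i,\bar a_i+2\Delta]$, take $y$ in $\Phi_i$.
- For $\kappa\in[\bar a_i+2\Delta,\bar a_{i+1}]$, take the point of height $\min(\kappa,a_{i+1})$ on the edge from $\Phi_i$ to $\Phi_{i+1}$.
- For $\kappa\ge1+2\Delta$, take the vertex of height $1$.

In each case $V(y)=0$ and $\min(\kappa,1)-2\tau^J\le y_{q-1}\le\kappa$. In the first case the term with $\lambda$ has a favorable sign, and in the others it is $O(n)$. Thus (4) gives
$$\sum_{k\le p}|\chi_k|\sigma_k(x)+\Gamma V(x)+n^3(y_{q-1}-x_{q-1})\le O(n).\tag{15}$$

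By (15), the slacks of displayed bits and the slacks with coefficient $1$ in $V$ are $O(n^{-2})<\delta$ at $x$. If $\kappa\in(\bar a_i+\Delta,\bar a_{i+1})$ for some $i$, these include all slacks that define the edge from $\Phi_i$ to $\Phi_{i+1}$, which lies on the simplex path. Otherwise no coordinate strictly between $p$ and $q$ is central, and Lemma 3.4 covers the coordinates $k\le p$. This proves the claim for $k<q$.

Inequality (15) also gives $x_{q-1}\ge y_{q-1}-O(n^{-2})$. If $\kappa\le1+\Delta$, then
$$\min(s_q,\bar s_q)=\tau(\kappa-x_{q-1})\le3\tau^J+O(n^{-2})<\delta,$$
so $q$ is not central. If $\kappa>1+\Delta$, then $U=0$ and $V$ is the sum of the slacks that define the last face. Hence $x\in\hat C^{q-1}_\delta$. □

### 3.2 Proofs of Propositions 2.1 and 2.2

Proposition 2.1 is the case $t=0$ of Lemma 3.1. Proposition 2.2 follows from Theorem 3.5 and the definition of $P_\delta$. □

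### 3.3 Proof of Proposition 2.4

The $\delta$-neighborhood of a vertex or an edge is the subset of $\mathcal C$ on which all slacks that define it are less than $\delta$.

**Lemma 3.6.** *Let $\tau+\delta<\frac12$. A continuous curve in $P_\delta$ from $\hat C^n_\delta$ to the $\delta$-neighborhood of the origin visits the $\delta$-neighborhoods of all vertices, in the order of the simplex path.*

*Proof.* Let $G_1,G_2,\dots$ be the $\delta$-neighborhoods of the successive edges of the simplex path. They are open in $\mathcal C$ and cover $P_\delta$. Since $s_k+\bar s_k>2\delta$, two of them meet only if they are consecutive. They then meet in the neighborhood of the common vertex.

Suppose the curve is in $G_a$ at some time, and $G_a$ is not the last set. The rest of the curve is connected, and meets both $\bigcup_{b\le a}G_b$ and $\bigcup_{b>a}G_b$. It therefore meets $G_a\cap G_{a+1}$. Induction on $a$ completes the proof. □

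Take any description with $x(0)\in\hat C^n_\delta$ and $\mathcal P\subset P_\delta$. Since $x(t)\to0$, Lemma 3.6 applies. The first half of the simplex path lies in the facet $\bar s_n=0$ and contains $2^{n-2}$ edges in direction $1$. So there are $2^{n-2}$ nonoverlapping intervals $[t_a,t_a']$ with two properties. We have $x_1<\delta$ at one end and $x_1>1-\delta$ at the other, and $x_n>1-\tau-\delta>\frac12$ at both ends.

Multiplying (1) by $x(t)$ gives $tx_n=N-\sum\lambda_gg(0)\le N$. Hence every $t_a'$ is at most $2N$.

For $x=x(t)$ and $x'=x(t')$, equation (1) also gives the standard identity
$$(t'-t)(x_n-x_n')=\sum_gw_g\frac{(g(x)-g(x'))^2}{g(x)\,g(x')}.$$
Thus $x_n$ decreases along the path, and its decrements $\Delta_a$ over our intervals sum to at most $\frac12$. The terms $g=s_1$ and $g=\bar s_1$ alone give
$$(t_a'-t_a)\Delta_a\ge2(1-2\delta)^2/\delta.$$
By the Cauchy-Schwarz inequality,
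$$4^{n-2}\,\frac{2(1-2\delta)^2}\delta\le\Big(\sum_a(t_a'-t_a)\Big)\Big(\sum_a\Delta_a\Big)\le N.$$
This is the first claim. For $\delta=\frac1{4(n+1)}$ and $n\ge2$ we have $(1-2\delta)^2\ge\frac{25}{36}$, which gives the second. □

### 3.4 Proof of Corollary 2.6

By Proposition 2.2, the polygonal line lies in $P_{2\delta}$. It starts in $\hat C^n_{2\delta}$, and its last point has $s_k\le x_k\le\tau^{k-n}x_n<\delta$ for all $k$. Apply Lemma 3.6 with $2\delta$ in place of $\delta$. The coordinate $x_1$ crosses $[2\delta,1-2\delta]$ at least $2^{n-1}$ times, in alternating directions. Since $x_1$ is monotone on each segment, there are at least $2^{n-1}$ segments. Propositions 2.3 and 2.4 give $2^{n-1}=N^{1/2-o(1)}$. □
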